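\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
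\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Proof of Exact Low Rank plus Sparse Decomposition from Sampled Columns and Rows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the randomized decomposition method of Rahmani and Atia, which learns the column space of a sparsely corrupted low rank matrix from a few columns, and the coefficients from a few rows. Their proof of exact recovery rests on the theorem of Cand\`es, Li, Ma and Wright on Principal Component Pursuit and on a compressed sensing theorem of Cand\`es and Romberg. We give a self-contained proof in which one elementary inequality replaces both theorems. It uses no dual certificate, golfing scheme or derandomization of signs. The proof also needs weaker hypotheses: a small constant fraction of the entries may be corrupted, the corrupted values may be adversarial, and $\calO(\mu r\log N)$ columns suffice, where $r$ is the rank, $\mu$ the coherence of the row space and $N$ the larger dimension.
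\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{onsider} a data matrix $\bD\in\RR^{N_1\times N_2}$ of the form
\begin{equation}
\bD=\bL+\bS,
\end{equation}
where $\bL$ has small rank $r$ and $\bS$ vanishes outside an unknown set $\Omega$ of entries. Principal Component Pursuit (PCP) \cite{CSPW,CLMW} separates the two terms by solving
\begin{equation}\label{eq:pcp}
\min_{\dot\bL,\dot\bS}\ \|\dot\bL\|_*+\lambda\|\dot\bS\|_1
\quad\text{subject to}\quad \dot\bL+\dot\bS=\bD .
\end{equation}
Throughout, $\lambda=1/\sqrt{N_1}$. To avoid processing all of $\bD$, Rahmani and Atia \cite{RA} apply PCP to $m_1$ random columns, which reveals the column space of $\bL$. They then find the coefficients of all the columns by $\ell_1$ regression on $m_2$ random rows (Algorithm~\ref{alg}). Their main result \cite[Theorem~5]{RA} states that this recovers $\bL$ exactly with high probability, with $m_1$ and $m_2$ nearly linear in $r$.

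\smallbreak
\noindent\textbf{Contributions:} We give a short proof of that theorem which quotes no recovery result. Both steps of the algorithm succeed if no relevant perturbation has too much of its $\ell_1$ mass on $\Omega$. This mass is a nonlinear function of the perturbation, but a counting argument on signs allows us to replace it by a linear one. H\"older's inequality then handles all perturbations at once. The resulting inequality (Lemma~\ref{lm:key}) is applied once to each step.

The hypotheses become weaker along the way. The sufficient number of columns drops from order $r\gamma^2(\bV)\log^4N_1$ to order $\mu r\log N$, in the notation below. The admissible corruption probability rises from order $1/(r+\log^2N_1)$ to a constant, and the number of rows no longer has to exceed $N_2^{1/6}$.

\subsection{Notation and definitions}
The spectral, nuclear and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\langle\bA,\bB\rangle=\tr(\bA^T\bB)$. The matrix $\bH_\Omega$ agrees with $\bH$ on $\Omega$ and is zero elsewhere. A random set is \emph{Bernoulli$(\rho)$} if it contains each entry independently with probability $\rho$.

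We write $\calP_T$ for the orthogonal projection onto a subspace $T$, and call its diagonal entries the \emph{leverage scores} of $T$. For a space of matrices, these are the numbers $\|\calP_T(\be_i\be_j^T)\|_F^2$, where $\be_i$ denotes a standard basis vector.

Let $\bL=\bU\mathbf{\Sigma}\bV^T$ be a compact singular value decomposition (SVD). Set $\bQ=\mathbf{\Sigma}\bV^T$, $N=\max(N_1,N_2)$, and
\[
\mu=\frac{N_2}{r}\max_j\|\bV^T\be_j\|_2^2,\qquad
\gamma(\bV)=\sqrt{N_2}\,\|\bV\|_\infty .
\]
Then $1\le\mu\le\gamma^2(\bV)$. The subscripts $s1$ and $s2$ denote restriction to the sampled columns and to the sampled rows, respectively.

\section{Background and Related Work}
\subsection{Exact decomposition by dual certificates}
The earlier proofs of exact recovery by \eqref{eq:pcp} that we know of all construct a dual certificate. The deterministic results \cite{CSPW,HKZ} tune $\lambda$ to the instance, and the fraction of corruptions they tolerate decreases with the rank. Cand\`es, Li, Ma and Wright \cite{CLMW} treat a random support of constant density. They reduce to random signs, bound the angle between the support and the tangent space at $\bL$, and build the certificate in two parts, one by the golfing scheme of Gross \cite{Gross} and one by a Neumann series. The later analyses \cite{Li,CJSC} also use golfing.

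\subsection{Randomized approaches}
Guarantees for decomposing a sample of the data \cite{MTJ,RA} are obtained by showing that the sample inherits incoherence and then quoting a recovery theorem. The proof in \cite{RA} quotes \cite{CLMW} for the first step. It recasts the second step as basis pursuit, quotes \cite{CR}, and removes the random signs assumed there. The incoherence estimates remain necessary here, and we prove them by standard methods. The recovery theorems and the reductions to them are what we eliminate.

\subsection{Sampling in the $\ell_1$ norm}
Our method comes from Talagrand's embedding of subspaces of $L_1$ \cite{Tal} and its elementary treatment by Cohen and Peng \cite{CP}. One symmetrizes, removes the absolute values by contraction, and bounds the projection of a sign vector in the $\ell_\infty$ norm. Lemma~\ref{lm:compare} combines the ghost sample of Vapnik and Chervonenkis \cite{VC} with a tail version, for the absolute value, of the contraction principle \cite[Theorem~4.12]{LT}.

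In robust principal component analysis, the closest statement we know is due to Gong, Lai and Ma \cite[Theorem~2]{GLM}. To study a nonconvex formulation, they bound $\|\bH_\Omega\|_1/\|\bH\|_1$ over the tangent space by generic chaining. Their bound applies to ranks up to about the square root of the dimension, with $\rho=\calO(1/\log N)$.

What we add is the observation that Talagrand's argument extends from a subspace to \emph{all} matrices, with an error term that the nuclear norm in \eqref{eq:pcp} exactly pays for.

\section{Structure of the Proof and Theoretical Result}
We present four lemmas and then the theorem to which they lead. All proofs are in the Appendix.

The model is that of \cite{RA}. The matrix $\bQ$ is fixed, and $\bU$ is uniform among $N_1\times r$ matrices with orthonormal columns (the random orthogonal model). The set $\Omega$ is Bernoulli$(\rho)$. The matrix $\bU$, the set $\Omega$ and the two samples are independent. Nothing is assumed about the values of $\bS$ on $\Omega$. We call Algorithm~\ref{alg} \emph{exact} if both of its programs have unique solutions and $\hat\bL=\bL$.

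\begin{algorithm}
\caption{The method of Rahmani and Atia \cite{RA}}\label{alg}
{\small
\textbf{1. Sampling:} Draw $m_1$ columns and $m_2$ rows of $\bD$ uniformly without replacement, forming $\bD_{s1}$ and $\bD_{s2}$.\\
\textbf{2. Column space:} Solve \eqref{eq:pcp} with $\bD_{s1}$ in place of $\bD$. Let $\hat\bU$ be an orthonormal basis for the column space of the optimal $\dot\bL$.\\
\textbf{3. Coefficients:} Let $\hat\bQ$ minimize $\|\bD_{s2}-\hat\bU_{s2}\dot\bQ\|_1$ over $\dot\bQ$.\\
\textbf{Output:} $\hat\bL=\hat\bU\hat\bQ$.
}
\end{algorithm}

From now on, $t$ is a positive integer that controls the failure probability, and $\rho_s=\frac12e^{-400}$. Constants are chosen only to keep the calculations short.

\subsection{One inequality for both steps}
The first lemma replaces the mass on $\Omega$ by a linear functional.

\begin{lemma}\label{lm:compare}
Let $\Omega,\Omega'$ be independent Bernoulli$(\rho)$ sets of entries, and let $\bE=\mathbf 1_\Omega-\mathbf 1_{\Omega'}$ be the difference of their indicator matrices. For every real-valued function $g$,
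\begin{multline*}
\PP\big[\exists\,\bH:\ \|\bH_\Omega\|_1>2\rho\|\bH\|_1+g(\bH)\big]\\
\le 2\,\PP\big[\exists\,\bH:\ \langle\bE,\bH\rangle>g(\bH)\big].
\end{multline*}
\end{lemma}

A linear functional is easy to bound uniformly. For any subspace $T$ and every $\bH$,
\begin{align}
\langle\bE,\bH\rangle
&=\langle\calP_T\bE,\bH\rangle+\langle\bE,\calP_{T^\perp}\bH\rangle\notag\\
&\le\|\calP_T\bE\|_\infty\|\bH\|_1+\|\bE\|\,\|\calP_{T^\perp}\bH\|_* .\label{eq:holder}
\end{align}
A single scalar tail bound controls both random coefficients, which gives the central inequality.

\begin{lemma}\label{lm:key}
Consider matrices of a fixed size, with at most $n$ rows and at most $n$ columns. Let $T$ be a fixed subspace of them with leverage scores at most $1/t$, where $t\le n$. Let $\Omega$ be Bernoulli$(\rho)$ with $\rho\le\rho_s$. With probability at least $1-6n^2e^{-t}$,
\begin{equation}\label{eq:key}
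\|\bS-\bH\|_1\ge\|\bS\|_1+\tfrac12\|\bH\|_1-\sqrt n\,\|\calP_{T^\perp}\bH\|_*
\end{equation}
for every $\bH$ and every $\bS$ that vanishes outside $\Omega$.
\end{lemma}

In the PCP step, $T$ is the tangent space at $\bL_{s1}$ and $n=N_1$. After multiplication by $\lambda$, the last term of \eqref{eq:key} cancels against the growth of the nuclear norm. In the regression step, all perturbations lie in $T$ and the last term is zero.

\subsection{Coherence of the samples}
It remains to check that the subspaces have small leverage scores. The next lemma is a matrix Chernoff bound. We prove it by the method of Ahlswede and Winter \cite{AW}, using Hoeffding's reduction to sampling with replacement \cite{Hoef,GN}.

\begin{lemma}\label{lm:cols}
If $m_1\ge202\,\mu rt$, then with probability at least $1-re^{-t}$ the matrix $\bQ_{s1}$ has rank $r$ and its row space has leverage scores at most $1/(100t)$.
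\end{lemma}

The last lemma collects estimates for the random orthogonal model, of the kind found in \cite{CRe}.

\begin{lemma}\label{lm:haar}
Let $m_2\ge6t(r+2t)$. Fix the sampled rows, and fix $\bW\in\RR^{m_1\times r}$ whose rows have squared norm at most $1/(100t)$. With probability at least $1-3N^2e^{-t}$, the matrix $\bU_{s2}$ has rank $r$, the column spaces of $\bU$ and $\bU_{s2}$ have leverage scores at most $1/(2t)$, and $\|\bU\bW^T\|_\infty\le0.3\lambda$.
\end{lemma}

\subsection{Main result}
\begin{theorem}\label{thm:main}
Suppose that
\begin{equation}\label{eq:hyp}
202\,\mu rt\le m_1\le N_1,\quad m_2\ge6t(r+2t),\quad\rho\le\rho_s .
\end{equation}
Then, with probability at least $1-16N^2e^{-t}$, Algorithm~\ref{alg} is exact for every $\bS$ that vanishes outside $\Omega$.
\end{theorem}

The choice $t=\lceil5\log N\rceil$ gives the theorem of Rahmani and Atia, which we state in full. Their convention $N_2\le N_1$ \cite[Section~II-A]{RA} is needed only through its consequence $m_1\le N_1$.

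\begin{corollary}[{\cite[Theorem~5]{RA}}]\label{cor:RA}
There are positive numerical constants $\rho_r,c_i,c_i'$ with the following property. Let $m_1\le N_1$, $0<\delta<1$ and $\beta>1$. Put $\gamma=\gamma(\bV)$, $\ell=\log(N_1N_2/\delta)$, $\alpha=r+c_6\ell\log N_1$, and
\[
\mu'=\max\Big(\frac{c_7\max(r,\log N_1)}{r},\,6\gamma^2,\,(c_9\gamma\log N_1)^2\Big).
\]
Suppose that $N_1>\rho_r^{-1}r\mu'\log^2N_1$ and
\begin{align*}
m_1&\ge r\gamma^2\max\big(c_2\log r,\,c_3\log\tfrac3\delta\big),\\
m_1&\ge\rho_r^{-1}r\mu'\log^2N_1,\\
m_2&\ge r\log N_1\,\max\big(c_2'\log r,\,c_3'\log\tfrac3\delta\big),\\
m_2&\ge\max\Big(\tfrac{2\beta(\beta-2)}{3(\beta-1)^2}\,\alpha\log\tfrac{N_2}{\delta},\ c_5\ell^2,\ \big(\tfrac{3N_2}{\delta}\big)^{1/6}\Big),\\
\rho&\le\min\big(\rho_s,\,1/(2\alpha\beta)\big).
\end{align*}
Then Algorithm~\ref{alg} is exact with probability at least $1-5\delta-3rN_1^{-7}-c_8N_1^{-3}$.
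\end{corollary}

\begin{remark}
The small value of $\rho_s$ comes from bounding $\|\bE\|$ with a net, and it costs nothing in Corollary~\ref{cor:RA}. The condition $\rho\le1/(2\alpha\beta)$ already implies $\rho\le\rho_s$ once $N_1$ exceeds a constant. Any larger value of $\rho_s$ can therefore be used there by enlarging $c_8$.
\end{remark}

\begin{remark}
Some upper bound on $m_1$ is necessary when $\lambda=1/\sqrt{N_1}$. If $\bS_{s1}$ is a zero-one matrix with $k>N_1^2$ ones, then $\|\bS_{s1}\|_*\le\sqrt{N_1k}<\lambda\|\bS_{s1}\|_1$. The pair $(\bD_{s1},\mathbf 0)$ then has a smaller objective value than the true pair.
\end{remark}

\begin{remark}
The analysis of the PCP step also proves the recovery theorem of \cite{CLMW}, in the Bernoulli form quoted in \cite{RA}. Let $\bL$ be fixed and $2\le N_2\le N_1$. Suppose that its column and row spaces have leverage scores at most $\mu_0r/N_2$, and that $\|\bU\bV^T\|_\infty^2\le\mu_0r/(N_1N_2)$. Take $t=\lceil12\log N_1\rceil$. If $N_2\ge2\mu_0rt$ and $\rho\le\rho_s$, that analysis applies with $\bW=\bV$, and \eqref{eq:pcp} is exact with probability at least $1-6N_1^{-10}$. This rank condition has one logarithm where \cite{CLMW} has two. For matrix completion, a corresponding improvement was recently obtained in \cite{Yan}.
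\end{remark}

\section*{Appendix}
Beyond elementary probability and linear algebra, we use two textbook facts.
\begin{itemize}
\item \emph{Nets} \cite[Sections~4.2 and~4.4]{Ver}. The unit sphere of $\RR^n$ has a $\frac14$-net with at most $9^n$ points. If $\bx$ and $\by$ range over $\frac14$-nets of the appropriate spheres, then $\|\bA\|\le2\max\bx^T\bA\by$.
\item \emph{Golden--Thompson inequality} \cite[Section~IX.3]{Bha}. For symmetric matrices, $\tr e^{\bA+\bB}\le\tr(e^{\bA}e^{\bB})$.
\end{itemize}

\smallbreak
\noindent\textbf{Proof of Lemma \ref{lm:compare}}\\
List the entries of $\bH$ as $h_1,\dots,h_K$ and those of $\bE$ as $\xi_1,\dots,\xi_K$. The $\xi_i$ are independent and symmetric, with values in $\{0,\pm1\}$. For $0\le k\le K$, let $\calA_k$ be the event that some $\bH$ satisfies
\[
\sum_{i\le k}\xi_ih_i+\sum_{i>k}\xi_i|h_i|>g(\bH).
\]

Fix a value of $\Omega$ for which some $\bH$ has $\|\bH_\Omega\|_1>2\rho\|\bH\|_1+g(\bH)$, and fix such an $\bH$. By Markov's inequality, $\|\bH_{\Omega'}\|_1\le2\rho\|\bH\|_1$ with probability at least $\frac12$. In that case
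\[
\sum_i\xi_i|h_i|=\|\bH_\Omega\|_1-\|\bH_{\Omega'}\|_1>g(\bH).
\]
So the left side of the lemma is at most $2\PP[\calA_0]$. The right side is $2\PP[\calA_K]$, and it suffices to show that $\PP[\calA_{k-1}]\le\PP[\calA_k]$.

Condition on $|\xi_k|$ and on all $\xi_i$ with $i\ne k$. If $\xi_k=0$, the two events coincide. Otherwise $\xi_k$ is a fair sign and, for a fixed function $b$,
\begin{align*}
\calA_{k-1}&=\{\exists\,\bH:\ \xi_k|h_k|>b(\bH)\},\\
\calA_k&=\{\exists\,\bH:\ \xi_kh_k>b(\bH)\}.
\end{align*}
If $\calA_{k-1}$ holds for at least one sign, then some $\bH$ has $|h_k|>b(\bH)$, so $\calA_k$ holds for at least one sign. If $\calA_{k-1}$ holds for both signs, then some $\bH$ has $-|h_k|>b(\bH)$, so $\calA_k$ holds for both signs.\qed

\smallbreak
\noindent\textbf{Proof of Lemma \ref{lm:key}}\\
Let $\bE$ be as in Lemma~\ref{lm:compare}. Since $2\rho\le e^{-400}\le k!/400^k$ and $(2k)!\ge(k!)^2$, each entry $\xi$ of $\bE$ satisfies
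\[
\EE e^{u\xi}\le1+2\rho\sum_{k\ge1}\frac{u^{2k}}{(2k)!}\le e^{u^2/400}.
\]
By independence and Markov's inequality with $u=200s/\|\bA\|_F^2$, every fixed $\bA\ne\mathbf 0$ and $s>0$ satisfy
\begin{equation}\label{eq:tail}
\PP[\langle\bE,\bA\rangle>s]\le\exp\big(-100s^2/\|\bA\|_F^2\big).
\end{equation}
Apply \eqref{eq:tail} first with $\bA=\pm\calP_T(\be_i\be_j^T)$ and $s=\frac1{10}$. Then apply it with $\bA=\bx\by^T$ for net points $\bx,\by$, and $s=\frac14\sqrt n$. Union bounds give
\begin{align*}
\PP\big[\|\calP_T\bE\|_\infty>\tfrac1{10}\big]&\le2n^2e^{-t},\\
\PP\big[\|\bE\|>\tfrac12\sqrt n\big]&\le81^ne^{-25n/4}\le e^{-n}\le e^{-t}.
\end{align*}
By \eqref{eq:holder}, except with probability at most $3n^2e^{-t}$, every $\bH$ satisfies
\[
\langle\bE,\bH\rangle\le g(\bH):=\tfrac1{10}\|\bH\|_1+\tfrac12\sqrt n\,\|\calP_{T^\perp}\bH\|_* .
\]
Since $2\rho+\frac1{10}\le\frac14$, Lemma~\ref{lm:compare} shows that, except with probability at most $6n^2e^{-t}$, every $\bH$ satisfies
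\[
\|\bH_\Omega\|_1\le\tfrac14\|\bH\|_1+\tfrac12\sqrt n\,\|\calP_{T^\perp}\bH\|_* .
\]
If $\bS$ vanishes outside $\Omega$, the triangle inequality gives $\|\bS-\bH\|_1\ge\|\bS\|_1+\|\bH\|_1-2\|\bH_\Omega\|_1$, and \eqref{eq:key} follows.\qed

\smallbreak
\noindent\textbf{Proof of Lemma \ref{lm:cols}}\\
Put $\bv_j=\bV^T\be_j$ and $\bX_j=\frac{N_2}{\mu r}\bv_j\bv_j^T$. These matrices are positive semidefinite, have trace at most $1$, and average to $\bI/(\mu r)$. Let $J$ be the set of sampled columns and $\bA=\sum_{j\in J}\bX_j$. If $\bA$ is invertible, then $\bQ_{s1}$ has rank $r$, and the leverage scores of its row space are
\[
\bv_j^T\Big(\sum_{k\in J}\bv_k\bv_k^T\Big)^{-1}\bv_j
=\tr(\bA^{-1}\bX_j)\le\frac1{\lambda_{\min}(\bA)},
\]
where $\lambda_{\min}$ is the least eigenvalue. So we need $\lambda_{\min}(\bA)\ge100t$.

Generate $J$ by drawing independent uniform indices $j_1,\dots,j_{m_1}$ and extending the set they form to a uniformly chosen superset of size $m_1$. Put $\bB=\sum_k\bX_{j_k}$. By symmetry, $J$ is uniform and each $j_k$ is uniform on $J$ given $J$. Hence $\EE[\bB\mid J]=\bA$.

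As $e^{-x}\le1-x/2$ on $[0,1]$, we have $\EE e^{-\bX_{j_k}}\preceq(1-\frac1{2\mu r})\bI$. Apply Jensen's inequality to the convex function $e^{-\lambda_{\min}(\cdot)}$, and then the Golden--Thompson inequality once for each summand of $\bB$:
\[
\EE e^{-\lambda_{\min}(\bA)}\le\EE\tr e^{-\bB}
\le r\Big(1-\frac1{2\mu r}\Big)^{m_1}\le re^{-101t}.
\]
By Markov's inequality, $\PP[\lambda_{\min}(\bA)<100t]\le re^{-t}$.\qed

\smallbreak
\noindent\textbf{Proof of Lemma \ref{lm:haar}}\\
Let $\bx$ be uniform on the unit sphere of $\RR^n$, and let $\bP$ be an orthogonal projection of rank $d$. The length and direction of a standard Gaussian vector are independent, so $\EE\|\bP\bx\|_2^{2t}$ is a ratio of chi-squared moments:
\[
\EE\|\bP\bx\|_2^{2t}=\prod_{k=0}^{t-1}\frac{d+2k}{n+2k}\le\Big(\frac{d+2t}{n}\Big)^t .
\]
By Markov's inequality,
\begin{equation}\label{eq:sphere}
\PP\big[\|\bP\bx\|_2^2>3(d+2t)/n\big]\le e^{-t}.
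\end{equation}

We may write $\bU=\bG(\bG^T\bG)^{-1/2}$ with $\bG$ standard Gaussian. The column spaces of $\bU$ and $\bU_{s2}$ are those of $\bG$ and $\bG_{s2}$. They are therefore almost surely $r$-dimensional, and uniformly distributed in $\RR^{N_1}$ and $\RR^{m_2}$. Each of their leverage scores is distributed as $\|\bP\bx\|_2^2$ with $d=r$ and $n\ge m_2\ge6t(r+2t)$. By \eqref{eq:sphere}, it exceeds $1/(2t)$ with probability at most $e^{-t}$.

Column $j$ of $\bU\bW^T$ is a uniform unit vector multiplied by $\|\bW^T\be_j\|_2$. By \eqref{eq:sphere} with $d=1$, the square of any one entry exceeds $\frac{9t}{N_1}\cdot\frac1{100t}=(0.3\lambda)^2$ with probability at most $e^{-t}$. There are $N_1+m_2+N_1m_1\le3N^2$ events in all.\qed

\smallbreak
\noindent\textbf{Proof of Theorem \ref{thm:main}}\\
On the event of Lemma~\ref{lm:cols}, take the polar decomposition $\bQ_{s1}=\bM\bW^T$, where $\bM$ is positive definite and $\bW^T\bW=\bI$. The squared row norms of $\bW$ are the leverage scores in that lemma. Also, $\bW$ depends only on the sampled columns, so Lemma~\ref{lm:haar} applies to it. The conclusions of both lemmas hold except with probability at most $4N^2e^{-t}$. Condition on such a choice of $\bU$ and the samples, and define
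\begin{align*}
T_1&=\{\bU\bX+\bY\bW^T\}\subset\RR^{N_1\times m_1},\\
T_2&=\{\bU_{s2}\bX\}\subset\RR^{m_2\times N_2},
\end{align*}
where $\bX$ and $\bY$ range over all matrices of the appropriate sizes. We have
\[
\bH^\perp:=\calP_{T_1^\perp}\bH=(\bI-\bU\bU^T)\bH(\bI-\bW\bW^T).
\]
So the leverage scores of $T_1$ are $1-(1-a_i)(1-b_j)\le a_i+b_j\le1/t$, where $a_i=\|\bU^T\be_i\|_2^2$ and $b_j=\|\bW^T\be_j\|_2^2$. The leverage scores of $T_2$ are those of the column space of $\bU_{s2}$, so they are also at most $1/t$.

The restriction of $\Omega$ to either sample is still Bernoulli$(\rho)$, and $t\le m_2\le N_1$. By Lemma~\ref{lm:key}, except with probability at most $12N^2e^{-t}$, inequality \eqref{eq:key} holds both for $T_1$ with $n=N_1$ and for $T_2$ with $n=N$. The rest of the proof is deterministic.

\emph{The PCP step.} Every feasible pair has the form $(\bL_{s1}+\bH,\bS_{s1}-\bH)$, where $\bL_{s1}=\bU\bM\bW^T$. Obtain $\bZ$ from $\bH^\perp$ by replacing its nonzero singular values by ones. Then $\bU^T\bZ=\mathbf 0$ and $\bZ\bW=\mathbf 0$, so $\|\bU\bW^T+\bZ\|\le1$. Consequently,
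\begin{align*}
\|\bL_{s1}+\bH\|_*&\ge\langle\bU\bW^T+\bZ,\ \bL_{s1}+\bH\rangle\\
&=\|\bL_{s1}\|_*+\langle\bU\bW^T,\bH\rangle+\|\bH^\perp\|_*\\
&\ge\|\bL_{s1}\|_*-0.3\lambda\|\bH\|_1+\|\bH^\perp\|_* .
\end{align*}
Multiplying \eqref{eq:key} by $\lambda=1/\sqrt{N_1}$ gives
\[
\lambda\|\bS_{s1}-\bH\|_1\ge\lambda\|\bS_{s1}\|_1+0.5\lambda\|\bH\|_1-\|\bH^\perp\|_* .
\]
Adding the two bounds shows that the perturbation $\bH$ raises the objective by at least $0.2\lambda\|\bH\|_1$. Hence $(\bL_{s1},\bS_{s1})$ is the unique solution. Since $\bL_{s1}$ has rank $r$, we get $\hat\bU=\bU\bO$ for an orthogonal matrix $\bO$.

\emph{The regression step.} For any $\dot\bQ$, the matrix $\bH=\bU_{s2}(\bO\dot\bQ-\bQ)$ lies in $T_2$. So \eqref{eq:key} gives
\[
\|\bD_{s2}-\hat\bU_{s2}\dot\bQ\|_1=\|\bS_{s2}-\bH\|_1\ge\|\bS_{s2}\|_1+\tfrac12\|\bH\|_1 .
\]
The minimum is attained exactly when $\bH=\mathbf 0$. As $\bU_{s2}$ has rank $r$, the unique minimizer is $\hat\bQ=\bO^T\bQ$, and $\hat\bU\hat\bQ=\bL$.\qed

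\smallbreak
\noindent\textbf{Proof of Corollary \ref{cor:RA}}\\
From $3N_2\le m_2^6\le N_1^6$ we get $N_1\ge2$ and $\log N\le6\log N_1$. Thus $t=\lceil5\log N\rceil$ is at most $32\log N_1$. Since $\mu'\ge6\mu$, $\log(3/\delta)\ge1$ and $\ell\ge\log N_1$, the hypotheses imply
\begin{align*}
m_1&\ge6\rho_r^{-1}\mu r\log^2N_1,\\
m_2&\ge\max\big(c_3'r\log N_1,\ c_5\log^2N_1\big).
\end{align*}
Take $\rho_r=1/1600$, $c_3'=12\cdot32$ and $c_5=24\cdot32^2$. Then $m_1\ge202\mu rt$ and $m_2\ge\max(12rt,24t^2)\ge6t(r+2t)$, so \eqref{eq:hyp} holds. By Theorem~\ref{thm:main}, the failure probability is at most $16N^{-3}\le16N_1^{-3}$. The corollary follows with $c_8=16$ and any positive values of the remaining constants.\qed

\end{document}
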